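# SCALAR STOCHASTIC APPROXIMATION: TWO-SIDED GROWTH AND POLES AT THE ROOT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks what must be required of a regression function on the real line if the Robbins-Monro (RM) process [1] is to converge with probability 1. The starting point is the convergence theorem of L. Schmetterer ([2], theorem 3 and corollary 1). By that result it is enough, apart from a sign condition, that the function be locally bounded and grow at most linearly on one side of the root. We replace these conditions by necessary and sufficient ones.

The difficulty is already visible in the iteration without errors. After translations the equation to be solved is $M(x)=0$, the root is $0$, and the iteration reads

$$x_{n+1}=x_n-a_nM(x_n). \tag{1}$$

If $M(u)\ne0$, the step size that carries $u$ to $v$ is

$$t(u,v)=\frac{u-v}{M(u)}. \tag{2}$$

Where $|M|$ is very large, a small step size can therefore move the process a long way. This may happen far from the root or next to it.

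In section 2 we characterize all Borel functions $M$ for which the RM process converges under every choice of starting value, centered errors of bounded variance, and nonsummable but square summable step sizes. For functions with regular growth the criterion becomes a series test, which shows exactly how growth on one side of the root can be traded against growth on the other.

In section 3 we let $M$ have a regular pole of order $\beta$ at the root. Assume the other conditions of section 2, independent identically distributed errors with a density, and nonincreasing step sizes. The probability of convergence is then 1 or 0 according as an explicit series converges or diverges. For $a_n=1/n$ the process converges if and only if $\beta<(\sqrt5-1)/2$. Section 4 contains examples.

Throughout, $M$ is a real-valued Borel function on the line, and $\{G_x\}$ is a Borel family of error distributions with

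$$\int s\,dG_x(s)=0,\qquad \sup_x\int s^2\,dG_x(s)<\infty. \tag{3}$$

The step sizes are positive numbers with

$$\sum a_n=\infty,\qquad \sum a_n^2<\infty. \tag{4}$$

The RM process starts from an arbitrary random variable $x_1$ and is defined by

$$x_{n+1}=x_n-a_n[M(x_n)+\xi_n], \tag{5}$$

where the conditional distribution of $\xi_n$, given $\mathcal F_n=\sigma(x_1,\xi_1,\dots,\xi_{n-1})$, is $G_{x_n}$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 2. Convergence theorems

2.1. *Earlier results.* The usual sign condition is

$$\inf_{\delta\le|x|\le R}M(x)\operatorname{sgn}x>0\qquad\text{for all }0<\delta<R<\infty. \tag{6}$$

J. R. Blum [3] proved convergence with probability 1 under (6) and the bound $|M(x)|\le C(1+|x|)$. A. Dvoretzky [4] showed that the bound cannot simply be dropped. In our notation Schmetterer's result is the following.

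THEOREM 1 [2]. *Let $M$ be locally bounded and satisfy* (6). *Then either $x_n\to0$ with probability* 1, *or with positive probability $x_n$ oscillates between $-\infty$ and $+\infty$ and has no finite limit point. The first alternative holds if $|M(x)|\le C(1+|x|)$ on one of the two half-lines.*

Much of the later work concerns the errors. Gladyshev [5] and Robbins and Siegmund [6] let their variance grow quadratically. Goodsell and Hanson [7] weakened the moment assumptions, and Li [8] gave a necessary and sufficient condition on the errors. The recent multidimensional theorems [9], [10] admit heavy tails, with a regression function of at most linear growth. Faster growth is usually handled by changing the algorithm, as in [11], [12]. The theory for nonsmooth problems, such as [13], assumes a locally bounded regression function. For gradient descent with diminishing steps, Patel and Berahas [14] ask for a class of functions that is necessary and sufficient to exclude divergence. Theorem 2 below answers the corresponding question for the scalar RM process.

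2.2. *A necessary and sufficient condition.* Call $M$ *admissible* if $x_n\to0$ with probability 1 for every $x_1$, every family $\{G_x\}$ satisfying (3), and every sequence $a_n$ satisfying (4).

When (6) holds, a *chain* for $M$ is a sequence $z_1,z_2,\dots$ of real numbers with alternating signs such that

$$\inf_k|z_k|>0,\qquad \sum_{k}t(z_k,z_{k+1})^2=\sum_k\left(\frac{|z_k|+|z_{k+1}|}{M(z_k)}\right)^2<\infty. \tag{7}$$

THEOREM 2. *A Borel function $M$ is admissible if and only if it satisfies* (6), *is bounded in a neighborhood of $0$, and has no chain.*

Sufficiency rests on a lemma about individual paths, whose proof follows the method of [3] and [2]. Put

$$\eta_m=\sup_{m\le l<n}\Big|\sum_{j=l}^{n-1}a_j\xi_j\Big|. \tag{8}$$

By (3) and (4) the partial sums of $\sum a_j\xi_j$ form a martingale bounded in $L^2$. Hence $\eta_m\to0$ with probability 1.

LEMMA 1. *Let* (6) *hold, and consider a path of* (5).

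(a) *Suppose that $|x_m|\le2\delta$, that $\eta_m\le\delta$, and that $a_n|M(x_n)|\le\delta$ whenever $n\ge m$ and $|x_n|\le4\delta$. Then $|x_n|\le4\delta$ for all $n\ge m$.*

(b) *If $\eta_m\to0$ and $M$ has no chain, then $\liminf|x_n|=0$.*

PROOF. (a) Suppose that $n>m$ is the first index with $|x_n|>4\delta$, say $x_n>4\delta$. Let $l$ be the last index in $[m,n)$ with $x_l\le2\delta$. Since $M(x_j)>0$ for $l<j<n$, we get $x_n\le x_l+a_l|M(x_l)|+\eta_m\le4\delta$, a contradiction.

(b) Suppose that $|x_n|\ge\delta>0$ for all $n\ge m$, and take $m$ so large that $\eta_m\le\delta/2$. If $m\le l\le n$ and $x_l,\dots,x_n$ have the same sign, then

$$|x_n|\le|x_l|+\eta_m-\sum_{j=l}^{n-1}a_j|M(x_j)|. \tag{9}$$

If the sign were ultimately constant, (9) would show that $x_n$ is bounded. By (6) and (4) the right side of (9) would then tend to $-\infty$, which is impossible.

There are therefore infinitely many $n\ge m$ with $x_nx_{n+1}<0$. List all of them as $n_1<n_2<\cdots$ and put $z_k=x_{n_k}$. The signs of the $z_k$ alternate, and (9) gives $|z_{k+1}|\le|x_{n_k+1}|+\eta_m$. Hence

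$$a_{n_k}|M(z_k)|\ge|z_k|+|x_{n_k+1}|-\eta_m\ge|z_k|+|z_{k+1}|-2\eta_m\ge\tfrac12(|z_k|+|z_{k+1}|).$$

Thus $t(z_k,z_{k+1})\le2a_{n_k}$, and $z_k$ is a chain. ∎

Now let $M$ satisfy the three conditions of theorem 2, and let $\delta$ be so small that $M$ is bounded on $[-4\delta,4\delta]$. With probability 1, part (b) supplies arbitrarily large $m$ with $|x_m|\le2\delta$. For large such $m$ the other hypotheses of part (a) hold as well, so $\limsup|x_n|\le4\delta$. Letting $\delta$ tend to 0 along a sequence proves sufficiency.

2.3. *Proof of necessity.* We use two devices. The first adds loops to a path of (1) so as to make the sum of the step sizes infinite.

LEMMA 2. *Let $z_k$ be a sequence that does not tend to $0$, with $M(z_k)\ne0$. Suppose that $t_k=t(z_k,z_{k+1})$ and $s_k=t(z_{k+1},z_k)$ are positive, that $\sum t_k^2<\infty$, and that $\liminf s_k=0$. Then $M$ is not admissible. If* (6) *holds and the signs of the $z_k$ alternate, the conditions on $s_k$ follow from the others.*

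PROOF. Choose $k_1<k_2<\cdots$ with $h_i=t_{k_i}+s_{k_i}\le2^{-i}$. In the sequence $t_1,t_2,\dots$ insert, just before $t_{k_i}$, the pair $t_{k_i},s_{k_i}$ repeated $\lceil1/h_i\rceil$ times. Each pair takes the iteration (1) from $z_{k_i}$ to $z_{k_i+1}$ and back. The $i$th insertion adds at least 1 to the sum of the step sizes and at most $2h_i$ to the sum of their squares. So (4) holds, and (1) started at $z_1$ passes through all the $z_k$ in order.

In the alternating case $s_k>0$ by (6). The numbers $|z_k|+|z_{k+1}|$ do not tend to 0, so $|z_k|+|z_{k+1}|\le2(|z_{k+1}|+|z_{k+2}|)$ for infinitely many $k$. For these $k$ we have $s_k\le2t_{k+1}$. ∎

The second device is an error distribution that almost always takes a prescribed small value. For $e\ne0$ let $\Gamma(e)$ give probability $1/(1+e^2)$ to $e$ and the remaining probability to $-1/e$. It has mean 0 and variance 1. Let $\Gamma(0)$ be the unit mass at 0. In the constructions below, $G_x=\Gamma(0)$ wherever nothing else is specified.

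Let $M$ be admissible.

*First, $|M|$ is bounded away from $0$ on every set $\delta\le|x|\le R$.* There is no zero $u\neq0$, since (1) started at $u$ would stay there. If the assertion fails, there are distinct points $z_k$, converging to a nonzero limit, with $|z_k-z_{k+1}|\le2^{-k}$ and $|M(z_k)|\le2^{-k}$. Put

$$e_k=k(z_k-z_{k+1})-M(z_k),\qquad G_{z_k}=\Gamma(e_k),\qquad a_k=1/k,\qquad x_1=z_1.$$

With probability at least $\prod(1+e_k^2)^{-1}>0$ we have $x_k=z_k$ for all $k$, a contradiction.

*Second,* (6) *holds.* By symmetry it is enough to exclude $M(u)<0$ with $u>0$. If $M<0$ on all of $[u,\infty)$, the iteration (1) started at $u$ increases. Otherwise let $z=\inf\{x>u:M(x)>0\}$. There are points $u_k,v_k$ within $2^{-k}$ of $z$ such that $M(u_k)<0<M(v_k)$ and $u_k<v_l$ for all $k,l$. Indeed, we may take $u_k=z$ if $M(z)<0$, and $v_k=z$ if $M(z)>0$. Since $|M|$ is bounded away from 0 near $z$, lemma 2 applies to $u_1,v_1,u_2,v_2,\dots$, a contradiction.

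*Third, there is no chain.* This is the last assertion of lemma 2.

*Finally, $M$ is bounded near $0$.* Otherwise, by symmetry, we may choose $u_k\in(0,4^{-k})$ with $M(u_k)\ge2^k$. If $M$ were unbounded on $[-1,-1/2]$, we could choose $v_k$ in that interval with $|M(v_k)|\ge2^k$ and apply lemma 2 to $u_1,v_1,u_2,v_2,\dots$. Hence $|M|\le B$ on $[-1,-1/2]$ for some $B$.

Now put $v_k=-4^{-k}$, $G_{v_k}=\Gamma(-2^{-k})$, and $x_1=u_1$. We define the step sizes in rounds. Round $k$ starts at $u_k$ and has three parts.

(i) The step size $t(u_k,-1)\le2^{1-k}$ leads to $-1$.

(ii) Let $c_k=\inf_{[-1,v_k]}|M|>0$. Take a partition $-1=p_0<\dots<p_m=v_k$ of mesh at most $2^{-k}c_k^2$, with none of $p_0,\dots,p_{m-1}$ among the $v_j$. The step sizes $t(p_i,p_{i+1})$ lead to $v_k$. Their sum is at least $1/(2B)$, and the sum of their squares is at most $2^{-k}$.

(iii) The step size $(u_{k+1}-v_k)/(|M(v_k)|+2^{-k})\le2^{1-k}$ leads to $u_{k+1}$, provided that the error takes the value $-2^{-k}$.

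These step sizes satisfy (4). With probability at least $\prod(1+4^{-k})^{-1}>0$ every round is completed, and then $x_n=-1$ infinitely often. This contradiction completes the proof of theorem 2. ∎

COROLLARY 1. *Let $M$ satisfy* (6) *and be bounded near $0$. If $|M(x)|\le C(1+|x|)$ on one half-line, then $M$ is admissible. If $M$ is unbounded on a compact interval of one open half-line, this bound on the other half-line is also necessary.*

PROOF. Under the bound, $t(z_k,z_{k+1})\ge|z_k|/[C(1+|z_k|)]$ for every second $k$, which is incompatible with (7).

For the converse let $M$ be unbounded on $[\delta,R]\subset(0,\infty)$, and let the bound fail for $x<0$. Since $M$ is bounded near 0, there are $v_k<0$, bounded away from 0, with $|M(v_k)/v_k|\ge2^k$. Choose $u_k\in[\delta,R]$ with $M(u_k)\ge2^k(R+|v_k|)$. Then $u_1,v_1,u_2,v_2,\dots$ is a chain. ∎

The first assertion contains the convergence statement of theorem 1, and it needs local boundedness only at the root.

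2.4. *Growth on the two sides of the root.* Suppose now that $M$ satisfies (6) and is bounded on compact sets not containing 0. For $r\ge1$ put

$$L_\pm(r)=\sup_{1\le\pm x\le r}\left|\frac{M(x)}{x}\right|,\qquad \ell=\min(L_+,L_-),\qquad L=\max(L_+,L_-).$$

Define a sequence of radii by

$$r_0=1,\qquad r_{j+1}=2r_j\,\frac{L(r_j)}{\ell(r_j)}. \tag{10}$$

The slower side supplies the terms of the following test, and the faster side determines how sparsely they are sampled.

THEOREM 3. *Under these assumptions $M$ has no chain if*

$$\sum_{j=0}^\infty\frac1{\ell(r_j)^2}=\infty. \tag{11}$$

*If on each half-line $|M(x)/x|$ is nondecreasing in $|x|$ for large $|x|$, then* (11) *is also necessary for the absence of chains.*

PROOF. Let $z_k$ be a chain and $t_k=t(z_k,z_{k+1})$. Since $t_k\to0$ and $M$ is bounded on each set $\delta\le|x|\le R$, we have $|z_k|\to\infty$. After dropping initial terms we may assume $|z_k|\ge1$.

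For $j$ so large that $r_j\ge\max(|z_1|,|z_2|)$, let $k(j)\geq2$ be the least $k$ with $|z_{k+1}|>r_j$. The indices $j$ that share a value $k$ form a block $i,i+1,\dots,i+s$. The points $z_{k-1}$ and $z_k$ have opposite signs and modulus at most $r_i$. Therefore $\max(t_{k-1},t_k)\ge1/\ell(r_i)$. If $s\ge1$, we also have

$$t_k\ge\frac{r_{i+s}}{r_iL(r_i)}\ge\frac{2^{s-1}r_{i+1}}{r_iL(r_i)}=\frac{2^s}{\ell(r_i)}.$$

Since $\ell$ is nondecreasing and $s+1\le4^s$, in all cases

$$\sum_{j=i}^{i+s}\ell(r_j)^{-2}\le(s+1)\,\ell(r_i)^{-2}\le t_{k-1}^2+t_k^2.$$

Summing over $k$ shows that (11) fails.

Conversely, suppose that the series converges and that the monotonicity assumption holds. Then $|M(\pm r)|\ge crL_\pm(r)$ for large $r$. Starting with a large $j$, we construct a chain as follows. Suppose that the current point is $\pm r_j$. If $L_\pm(r_j)<L(r_j)$, pass first to $\mp r_j$, which takes a step size of at most $2/[c\ell(r_j)]$. We are now on a side where $|M|\ge cr_jL(r_j)$. Pass to the point of modulus $r_{j+1}$ on the opposite side, which takes a step size of at most

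$$\frac{2r_{j+1}}{cr_jL(r_j)}=\frac4{c\,\ell(r_j)}.$$

The signs alternate, and the step sizes are square summable. ∎

## 3. Regression functions with a pole at the root

3.1. *The criterion.* By theorem 2, boundedness near the root cannot be given up as long as all errors satisfying (3) and all step sizes satisfying (4) are allowed. The counterexample, however, steers the process to prescribed points. We now show that for additive errors with a density and monotone step sizes a pole can be tolerated, and we find the exact limit.

We say that $M$ has a *regular pole of order* $\beta>0$ if, for some $\rho>0$, it is twice continuously differentiable on $0<|x|\le\rho$ and satisfies there

$$M(x)\operatorname{sgn}x\asymp|x|^{-\beta},\qquad -M'(x)\asymp|x|^{-\beta-1},\qquad |M''(x)|\le C|x|^{-\beta-2}. \tag{12}$$

Put $q=\beta(1+\beta)$ and

$$\psi(a)=\begin{cases}a^{1/q},&q<1,\\ a/\log(2+1/a),&q=1,\\ a,&q>1.\end{cases} \tag{13}$$

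THEOREM 4. *Let $M$ satisfy* (6), *have no chain, and have a regular pole of order $\beta$. Let the errors $\xi_n$ be independent of one another and of $x_1$, with a common density of mean $0$ and finite variance. Let the step sizes be nonincreasing and satisfy* (4). *Then*

$$P\{x_n\to0\}=\begin{cases}1&\text{if }\sum\psi(a_n)<\infty,\\ 0&\text{if }\sum\psi(a_n)=\infty.\end{cases} \tag{14}$$

COROLLARY 2. *Under the assumptions of theorem* 4 *the following statements hold.*

(a) *If $\beta\le(\sqrt3-1)/2$, the process converges to $0$ with probability* 1 *for all such step sizes.*

(b) *If $a_n=cn^{-s}$ with $1/2<s\le1$, it does so if and only if $\beta(1+\beta)<s$.*

(c) *If $\beta=(\sqrt5-1)/2$, the probability of convergence to $0$ is* 1 *for $a_n=1/[n\log(n+1)]$ and* 0 *for $a_n=1/n$.*

(d) *If $\beta>(\sqrt5-1)/2$, this probability is* 0 *for all such step sizes.*

The following heuristic explains the exponents; it is not used in the proof. With step size $a$ the process is drawn into a zone of width $d=a^{1/(1+\beta)}$, where one step is as long as the distance to the root. From a point $x$ of this zone it is thrown to a distance of order $a|x|^{-\beta}$, and it needs about $(d/|x|)^q$ steps to return. The mean return time is thus finite when $q<1$. A throw to a distance of order 1 requires $|x|\lesssim a^{1/\beta}$, which is a fraction $a^{1/q}$ of the zone.

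The errors, of order $a$, are too small to spread the process over this zone. The spreading comes from the map $x\mapsto x-aM(x)$, which is expanding near the pole. For $M(x)=1/x$ it is, up to scale, Boole's transformation, studied by Adler and Weiss [15]. The dichotomy between finite and infinite mean return times is familiar for maps with an indifferent fixed point (Thaler [16]). Lemma 3 below adapts two ideas from ergodic theory: the variation inequality of Lasota and Yorke [17], and invariant cones of densities, used for such maps in [18] and for time-dependent compositions in [19]. We know of no earlier convergence criterion for the RM process with a pole at the root.

3.2. *An auxiliary process.* Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-3/4,3/4]$. Let $\tilde M=M$ on $|x|\le\rho/2$, and continue it by

$$\tilde M'(x)=\chi(x/\rho)M'(x)-\kappa[1-\chi(x/\rho)]\,|x|^{-\beta-1}.$$

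For $x\ge\rho/2$ we have $\tilde M(x)\ge M(\rho)-\kappa\int_{\rho/2}^\infty s^{-\beta-1}ds$, and similarly on the left. So for a small $\kappa>0$ and all $x\ne0$,

$$\tilde M(x)\operatorname{sgn}x\asymp1+|x|^{-\beta},\qquad-\tilde M'(x)\asymp|x|^{-\beta-1},\qquad|\tilde M''(x)|\le C|x|^{-\beta-2}. \tag{15}$$

Write

$$T_n(x)=x-a_n\tilde M(x),\qquad d_n=a_n^{1/(1+\beta)},\qquad\epsilon_n=a_n^{1/\beta},\qquad J_n=\frac{a_n}{\psi(a_n)}.$$

The sequence $J_n$ is nondecreasing, and it tends to infinity if $q\le1$. By (15) we can fix $D\ge2$ so that

$$a_n|\tilde M(x)|\le|x|/2\qquad\text{whenever }a_n\le1\text{ and }|x|\ge Dd_n. \tag{16}$$

Let $I_n=[-Dd_n,Dd_n]$. We consider only $n\ge N$, where $N$ is so large that $Dd_N\le1$. Then $a_n\le d_n$ and $\epsilon_n\le d_n$. Constants will not depend on $n$, on $N$, or on the initial density.

The auxiliary process is $\tilde x_{n+1}=T_n(\tilde x_n)-a_n\xi_n$ for $n\ge N$. Its starting value $\tilde x_N$ is independent of $\xi_N,\xi_{N+1},\dots$ and has an absolutely continuous density $f_N$ with integrable derivative. We attach weights to its paths in one of two ways:

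$$b_n\equiv1\quad\text{for all }n,\qquad\text{or}\qquad b_n(x)=1-\tfrac12\chi(x/\epsilon_n)\quad\text{for all }n. \tag{17}$$

Put $Z_n=\prod_{N\le j<n}b_j(\tilde x_j)$, and let $f_n$ be the density of the measure $A\mapsto E[Z_n;\tilde x_n\in A]$. With the first choice, $f_n$ is simply the density of $\tilde x_n$.

LEMMA 3. *For either choice in* (17) *the $f_n$ are absolutely continuous with integrable derivatives. There is a constant $K\ge1$ such that, with*

$$w_n=\Big(|f_n'|-\frac K{d_n}f_n\Big)^+,\qquad W_n=\int_{I_n}w_n,\qquad\mu_n=\inf_{I_n}f_n,$$

*we have*

$$\sup_{I_n}f_n\le C(\mu_n+W_n),\qquad\sum_{n\ge N}W_n\le C\int w_N. \tag{18}$$

PROOF. We omit the index $n$ where no confusion can arise. By (15), $T'>1$, and $T$ maps each open half-line onto the whole line. Let $g_+$ and $g_-$ be the two inverse branches, which are twice continuously differentiable. Then

$$f_{n+1}(y)=E\,F(y+a_n\xi_n),\qquad\text{where}\qquad F=\sum_\pm\frac{bf}{T'}\circ g_\pm. \tag{19}$$

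From (15) we get

$$|T''(x)|\le C\,\frac{T'(x)-1}{|x|},\qquad |x|T'(x)\ge|x|+ca|x|^{-\beta}\ge cd.$$

Moreover $|b'|/b\le C/\epsilon$, and $b'$ vanishes outside $[-\epsilon,\epsilon]$. For $0<|x|\le\epsilon$ we have $T'(x)-1\ge ca\epsilon^{-\beta-1}=c/\epsilon$. Since $d\le1$, a sufficiently large $K$ therefore gives

$$\frac{|b'|}b+\frac{|T''|}{T'}\le\frac Kd\,(T'-1)\qquad\text{for all }x\ne0. \tag{20}$$

Suppose inductively that $f=f_n$ has the stated regularity. Then $F$ is locally absolutely continuous, and almost everywhere

$$F'=\sum_\pm\left[\frac{bf'+b'f}{T'^2}-\frac{bfT''}{T'^3}\right]\circ g_\pm.$$

By (20),

$$|F'|-\frac KdF\le\sum_\pm\left[\frac b{T'^2}\Big(|f'|-\frac Kdf\Big)\right]\circ g_\pm\le\sum_\pm\frac{w}{T'^2}\circ g_\pm.$$

The last expression has integral $\int w/T'$. In particular $F'$ is integrable, and $f_{n+1}$ inherits the regularity of $F$. Averaging over translations as in (19) cannot increase $\int(|F'|-KF/d_n)^+$. Since also $d_{n+1}\le d_n$, we obtain

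$$\int w_{n+1}\le\int\frac{w_n}{T_n'}\le\int w_n-cW_n.$$

Here we used $T_n'-1\ge ca_n(Dd_n)^{-\beta-1}=cD^{-\beta-1}$ on $I_n\setminus\{0\}$. Summation gives the second inequality in (18).

Finally, $|f'|\le Kf/d+w$. Gronwall's inequality gives $f(y)\le e^{2KD}[f(x)+W_n]$ for $x,y\in I_n$, which is the first inequality. ∎

To find how much mass lies in $I_n$ we use a bounded function that measures, near the root, the time needed to reach it. Let

$$V(x)=\int_0^{|x|}s^\beta e^{-s}ds\asymp\min(1,|x|)^{1+\beta},\qquad U_n=\int Vf_n,\qquad\gamma=\min(\beta,1).$$

LEMMA 4. *For either choice in* (17),

$$U_{n+1}-U_n\le C\epsilon_nJ_n\sup_{I_n}f_n-ca_n\int_{-1}^1f_n+Ca_n^{1+\gamma}. \tag{21}$$

*If $b_n\equiv1$, then also*

$$U_{n+1}-U_n\ge c\epsilon_nJ_n\mu_n-Ca_n. \tag{22}$$

PROOF. The derivative $V'$ is Hölder continuous of order $\gamma$ on the line. Since the errors have mean 0 and finite variance,

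$$|EV(v-a_n\xi_n)-V(v)|\le Ca_n^{1+\gamma}\qquad\text{for all }v. \tag{23}$$

Let $x\notin I_n$. By (16), $T_n(x)$ lies between $x/2$ and $x$. Hence $V(x)-V(T_nx)=a_n|\tilde M(x)|s^\beta e^{-s}$ for some $s\in[|x|/2,|x|]$. By (15) this quantity lies between $0$ and $Ca_n$, and it is at least $ca_n$ if $|x|\le1$.

Let $x\in I_n$, $x\ne0$, and put $h_n(x)=\min(1,a_n|x|^{-\beta})^{1+\beta}$. Since $d_n^{1+\beta}=a_n$, we have $V(x)\le Ca_n$ and $h_n(x)\ge ca_n$. By (15),

$$|T_nx|\le Ca_n|x|^{-\beta}\le C'(|T_nx|+|x|).$$

Consequently $V(T_nx)\le Ch_n(x)$ and $h_n(x)\le C[V(T_nx)+V(x)]$.

Combining the two cases with (23), we find that $\Delta_n(x)=EV(T_nx-a_n\xi_n)-V(x)$ satisfies, for $x\neq0$,

$$ch_n1_{I_n}-Ca_n\le\Delta_n\le Ch_n1_{I_n}-ca_n1_{[-1,1]}+Ca_n^{1+\gamma}. \tag{24}$$

The substitution $x=\epsilon_nu$, together with $d_n/\epsilon_n=a_n^{-1/q}$, gives

$$\int_{I_n}h_n=2\epsilon_n\int_0^{Da_n^{-1/q}}\min(1,u^{-q})\,du\asymp\epsilon_nJ_n \tag{25}$$

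in each of the three cases of (13). Lastly,

$$U_{n+1}=\int(V+\Delta_n)b_nf_n\le U_n+\int\Delta_nf_n,$$

because $V+\Delta_n\ge0$, and equality holds if $b_n\equiv1$. Since $\int f_n\le1$, the lemma follows from (24) and (25). ∎

As $0\le U_n\le\sup V$ and $1/J_n$ is nonincreasing, summation by parts shows that

$$\left|\sum_{n=m}^{m'}\frac{U_{n+1}-U_n}{J_n}\right|\le\frac{\sup V}{J_m}\qquad\text{for }N\le m\le m'. \tag{26}$$

3.3. *Proof of theorem* 4 *when the series converges.* In this case (4) forces $q\le1$. Thus $\beta<1$ and $J_n\to\infty$. Take $b_n\equiv1$. Divide (22) by $J_n$, sum, and use (26) and (18). Since $w_N\le|f_N'|$, the result is

$$\sum_{n\ge N}\epsilon_n\sup_{I_n}f_n\le C\left[\frac1{J_N}+\sum_{n\ge N}\psi(a_n)+\epsilon_N\int|f_N'|\right]. \tag{27}$$

Fix $0<\delta\le\rho/8$, and let $H_N$ be the event that $a_n|\tilde M(\tilde x_n)|>\delta$ for some $n\ge N$. By (15) there is a $\lambda=\lambda(\delta)$ such that, for large $n$, this inequality implies $|\tilde x_n|\le\lambda\epsilon_n\le d_n$. Hence, for large $N$, $P(H_N)$ is at most $2\lambda$ times the right side of (27).

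Now start the auxiliary process at $\tilde x_N=v-a_{N-1}\xi_{N-1}$, with $v$ a real number. We claim that

$$P(H_N)\to0\quad\text{as }N\to\infty,\text{ uniformly in }v. \tag{28}$$

Given $\zeta>0$, choose a smooth compactly supported probability density $\varphi$ within $\zeta$ of the error density in $L^1$. Giving the single variable $\xi_{N-1}$ the density $\varphi$ changes $P(H_N)$ by at most $\zeta$. After this change (27) applies, and

$$\epsilon_N\int|f_N'|=\frac{\epsilon_N}{a_{N-1}}\int|\varphi'|\le a_N^{1/\beta-1}\int|\varphi'|\to0.$$

The other two terms in (27) also tend to 0. Since $\zeta$ is arbitrary, (28) follows.

We return to the original process. Put $v_N=x_{N-1}-a_{N-1}M(x_{N-1})$ and start the auxiliary process at

$$\tilde x_N=x_N=v_N-a_{N-1}\xi_{N-1}.$$

The variable $v_N$ is $\mathcal F_{N-1}$-measurable, and the errors $\xi_{N-1},\xi_N,\dots$ are independent of $\mathcal F_{N-1}$.

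Suppose that $|v_N|\le\delta$, that $\eta_{N-1}\le\delta$, and that $H_N$ does not occur. Then $|\tilde x_N|\le2\delta$, and lemma 1(a), applied to $\tilde M$, gives $|\tilde x_n|\le4\delta\le\rho/2$ for all $n\ge N$. The two processes therefore coincide from time $N$ on. By (28) and $P\{\eta_{N-1}>\delta\}\to0$, there are numbers $\zeta_N\to0$ such that

$$P\{\limsup|x_n|\le4\delta\mid\mathcal F_{N-1}\}\ge1-\zeta_N\qquad\text{on }\{|v_N|\le\delta\}. \tag{29}$$

By lemma 1(b) and $v_N-x_N\to0$, with probability 1 we have $|v_N|\le\delta$ infinitely often. By Lévy's zero-one law the left side of (29) converges with probability 1 to the indicator of $\{\limsup|x_n|\le4\delta\}$. This indicator therefore equals 1 with probability 1. Letting $\delta$ tend to 0 along a sequence proves the first half of (14).

3.4. *Proof of theorem* 4 *when the series diverges.* We assume $P\{x_n\to0\}>0$ and show that $\sum\psi(a_n)<\infty$.

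For a large $N$ there is positive probability that $x_n\to0$ and $|x_n|\le\rho/2$ for all $n\ge N$. On this event $x_n$ follows the auxiliary recursion. The variable $x_N$ has a density and is independent of $\xi_N,\xi_{N+1},\dots$. Hence the starting points at time $N$ from which the auxiliary process tends to 0 with positive probability form a set of positive Lebesgue measure. If we take $f_N(x)=\frac12e^{-|x|}$, we consequently have $P\{\tilde x_n\to0\}>0$.

Use the second choice of weights in (17). Since $|f_N'|=f_N$ almost everywhere, we have $\int w_N=0$. Thus (18) gives

$$\sup_{I_n}f_n\le C\mu_n. \tag{30}$$

The mass lost at step $n$ is

$$\int f_n-\int f_{n+1}=\int(1-b_n)f_n\ge\tfrac12\epsilon_n\mu_n.$$

Therefore

$$\sum_{n\ge N}\epsilon_n\mu_n\le2. \tag{31}$$

With probability 1 no $\tilde x_n$ equals 0, and $a_n\xi_n\to0$. On the event $\{\tilde x_n\to0\}$ it follows that

$$a_n\tilde M(\tilde x_n)=\tilde x_n-\tilde x_{n+1}-a_n\xi_n\to0.$$

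But $0<|\tilde x_n|\le\epsilon_n$ implies $a_n|\tilde M(\tilde x_n)|\ge c$, by (15). So on this event $b_n(\tilde x_n)=1$ for all large $n$. As every factor is at least $1/2$, the limit $Z_\infty$ of $Z_n$ is positive there. Fatou's lemma gives

$$\liminf_{n\to\infty}\int_{-1}^1f_n\ge E[Z_\infty;\tilde x_n\to0]>0. \tag{32}$$

Insert (30) and (32) in (21), and note that $a_n^{1+\gamma}=o(a_n)$. For some $c'>0$ and all large $n$ we obtain, after division by $J_n$,

$$c'\psi(a_n)\le C\epsilon_n\mu_n-\frac{U_{n+1}-U_n}{J_n}.$$

By (31) and (26) the partial sums of the right side are bounded. Hence $\sum\psi(a_n)<\infty$, and theorem 4 is proved. ∎

Corollary 2 follows by substitution in (13). In part (a) one uses $q\le1/2$ and (4).

## 4. Some applications

Consider first a locally bounded $M$ that satisfies (6) and grows faster than linearly on both sides, so that theorem 1 leaves its alternative undecided. Let $b>0$.

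Suppose that for large positive $x$

$$M(x)=x^p\quad(p>1),\qquad M(-x)=-x(\log\log x)^b.$$

Then (10) gives $\log r_{j+1}/\log r_j\to p$. Hence $\log\log r_j\sim j\log p$ and $\ell(r_j)\asymp j^b$. By theorems 2 and 3, $M$ is admissible if and only if $b\le1/2$.

Suppose instead that for large positive $x$

$$M(x)=e^x,\qquad M(-x)=-x(\log^*x)^b,$$

where $\log^*x$ is the number of logarithms needed to bring $x$ to 1 or below. For large $j$ we have $r_{j+1}\le e^{r_j}$ and $r_{j+1}/4\ge e^{r_j/4}$, so $\log^*r_j=j+O(1)$. Again $M$ is admissible if and only if $b\le1/2$. By corollary 1, the allowance for superlinear growth on the left disappears entirely once $M$ is unbounded on a compact interval on the right.

As an application of theorem 4, consider the minimization of $|x|^p/p$, with $0<p<1$, by noisy gradient steps. Let the errors be independent and identically distributed, independent of $x_1$, and have a density of mean 0 and finite variance. Here $M(x)=|x|^{p-1}\operatorname{sgn}x$, with $M(0)=0$. This function has a regular pole of order $1-p$. It satisfies (6), and it has no chain because it is bounded on every set $|x|\ge\delta$. With $a_n=c/n$ the minimum is found with probability 1 if

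$$p>\frac{3-\sqrt5}2=0.3819\ldots,$$

and with probability 0 otherwise. For $p=1/2$ and $a_n=cn^{-s}$, $1/2<s\le1$, it is found with probability 1 if $s>3/4$ and with probability 0 if $s\le3/4$.

The results have two limits of scope. Theorems 2 and 3 concern convergence for all step sizes satisfying (4), and a particular sequence may succeed for a function that is not admissible. Theorem 4 concerns a given sequence, but does not cover poles of different orders on the two sides or error distributions that depend on $x$.
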